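\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A Short Proof of the Expressibility-induced Concentration of Quantum Neural Tangent Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yu, Li, Ye, Lu, Han, and Deng showed that expressive data encodings make quantum neural tangent kernels concentrate near zero. Here we give an elementary proof of their two concentration theorems, for global and for local encodings, in which no Haar integration formula is used. The Cauchy--Schwarz inequality reduces the problem to one input and one parameter, and a symmetry argument on Pauli strings settles both encodings. The resulting bounds have explicit error terms and are attained with equality for every number of qubits. The equality cases also show that, in one of the two usual gate normalizations, the numerical prefactor of the original global bound needs a correction, for which we give the optimal value.
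\end{abstract}

\maketitle

The neural tangent kernel governs gradient descent in wide neural networks \cite{Jacot}, and the quantum neural tangent kernel (QNTK) plays the same role for variational circuits \cite{Shirai,LiuRep,LiuAnalytic}. Its entries have to be estimated from measurements, so their typical size matters. Expressive circuits are known to suppress gradients \cite{McClean,Holmes} and to concentrate fidelity and projected kernels \cite{Thanasilp}. Yu \textit{et al.}\ \cite{Yu} established the corresponding effect for the QNTK. For global encodings, their proof multiplies two Weingarten expansions and evaluates the sixteen resulting contractions. For local encodings, it uses a separate calculation with swap operators and a weighted trace inequality. We know of no other proof in the literature.

In this paper, we replace both calculations by one short argument. Its ingredients are known. The comparison with a Haar ensemble through an expressibility norm follows Refs.~\cite{Holmes,Thanasilp}. The relation between the QNTK and gradient sizes is discussed in Ref.~\cite{LiuLazy}. That different Pauli strings contribute separately to a variance appears in Refs.~\cite{Uvarov,Letcher}. Bounding each contribution by symmetry and purity is a standard twirling argument, used for example in Theorem~1 of Ref.~\cite{LiWu}, and the inequality for anticommuting observables is from Refs.~\cite{Toth,Wehner}. We prove each step where it is needed. Our contribution is to observe that, once the kernel is bounded by its diagonal, these facts give both theorems with the best possible constants.

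\textit{Expressibility of quantum encoding.}--- Let $\rho_0$ be any state of $n$ qubits, and put $N=2^n$. A random input $x$ is encoded as $\rho_x=V(x)\rho_0V(x)^\dag$ with $V(x)$ unitary. We compare $\rho_x$ with a random reference state $\sigma=G\rho_0G^\dag$. For a global encoding ensemble $\mathbb V$, the unitary $G$ is Haar distributed on $\mathrm U(N)$. For a local encoding ensemble $\mathbb W$, it is a tensor product of $n$ independent Haar-distributed single-qubit unitaries. The expressibility measures of Ref.~\cite{Yu} are
\begin{equation}\label{M}
\M^{[t]}=\big\|\E\,\sigma^{\otimes t}-\E\,\rho_x^{\otimes t}\big\|_1\le 2,\qquad t=1,2,
\end{equation}
with a subscript $\mathbb V$ or $\mathbb W$ to indicate the reference. We use only one property of $\sigma$: its distribution is unchanged under conjugation by any fixed unitary in the global case, and by any fixed single-qubit unitary in the local case.

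\textit{Quantum neural tangent kernel.}--- Let $O$ be a Hermitian observable. The circuit $U(\theta)$ is a product of fixed unitaries and of $\Lambda$ gates $e^{i\theta_\lambda H_\lambda}$, each with its own parameter and a Hermitian generator of operator norm $\|H_\lambda\|\le1$. This includes the normalization $H_\lambda^2=I$ used in the proofs of Ref.~\cite{Yu}. It also includes the standard Pauli rotations $e^{-i\theta P/2}$, such as the $R_x$ and $R_z$ gates of its simulations. At any fixed $\theta$, the QNTK is
\begin{equation}\label{K}
K(x,x')=\sum_{\lambda=1}^{\Lambda}g_\lambda(x)g_\lambda(x'),\quad g_\lambda(x)=\tr[\rho_xD_\lambda],
\end{equation}
where $D_\lambda=\partial_{\theta_\lambda}(U^\dag OU)$. Thus $g_\lambda(x)$ is the derivative of the residual error at $x$.

Write $U=Le^{i\theta_\lambda H_\lambda}R$. Then $D_\lambda=iR^\dag[A,H_\lambda]R$, where $A=RU^\dag OUR^\dag$ is unitarily equivalent to $O$. Hence $D_\lambda$ is Hermitian and
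\begin{equation}\label{D}
\tr D_\lambda=0,\quad \|D_\lambda\|\le2\|O\|,\quad \tr D_\lambda^2\le c\tr O^2,
\end{equation}
where one may take
\begin{equation}\label{c}
c=\begin{cases}
4&\text{always},\\
2&\text{if }O\ge0,\\
1&\text{if all }\|H_\lambda\|\le1/2.
\end{cases}
\end{equation}
Indeed, $\tr D_\lambda^2=2\tr[A^2H_\lambda^2]-2\tr[AH_\lambda AH_\lambda]$. Each of these two traces has modulus at most $\|H_\lambda\|^2\tr O^2$, and the second is nonnegative when $A\ge0$. Below, $c\le4$ is any constant for which (\ref{D}) holds for all $\lambda$.

\textit{Expressibility-induced concentration of QNTK.}--- As in Ref.~\cite{Yu}, the inputs $x$ and $x'$ are drawn independently from one distribution.

\begin{theorem}[Global Encoding]\label{global}
The mean of $K=K(x,x')$ satisfies $0\le\E K\le4\Lambda\|O\|^2(\M^{[1]}_{\mathbb V})^2$. For every $\epsilon>0$, and for both $\mu=0$ and $\mu=\E K$,
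\begin{equation}\label{G}
\Pr(|K-\mu|\ge\epsilon)\le\frac{\Lambda^2}{\epsilon^2}\left(\frac{c\tr O^2}{N(N+1)}+4\|O\|^2\M^{[2]}_{\mathbb V}\right)^{2}.
\end{equation}
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, $K^2\le K(x,x)K(x',x')$. For either choice of $\mu$, Markov's inequality and independence give
\begin{equation}\label{diag}
\epsilon^2\Pr(|K-\mu|\ge\epsilon)\le\E K^2\le\Big(\sum_\lambda\E g_\lambda^2\Big)^2.
\end{equation}
Fix $\lambda$ and drop it from the notation. Since $g^2=\tr[\rho_x^{\otimes2}D^{\otimes2}]$, the definition (\ref{M}) gives
\begin{equation}\label{replace}
\E g^2\le\E(\tr[\sigma D])^2+\|D\|^2\M^{[2]}.
\end{equation}

For each Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$, put $r_P=\tr[\sigma P]$. Two distinct strings $P$ and $Q$ differ on some qubit, so some single-qubit Pauli operator commutes with one and anticommutes with the other. Conjugating $\sigma$ by this operator flips the sign of $r_Pr_Q$. Therefore $\E[r_Pr_Q]=0$. Expand the traceless operator $D=\sum_{P\ne I}d_PP$, where $\sum_Pd_P^2=\tr D^2/N$. Then
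\begin{equation}\label{pauli}
\E(\tr[\sigma D])^2=\sum_{P\ne I}d_P^2\,\E r_P^2\le\frac{\tr D^2}{N}\max_{P\ne I}\E r_P^2.
\end{equation}

The $N^2-1$ strings $P\ne I$ have the same spectrum, so they are unitarily conjugate and share one value of $\E r_P^2$. Moreover, $\sum_{P\ne I}r_P^2=N\tr\sigma^2-1\le N-1$. Thus
\begin{equation}\label{count}
\E r_P^2\le\frac{N-1}{N^2-1}=\frac1{N+1}.
\end{equation}
Combining (\ref{diag})--(\ref{count}) with (\ref{D}) proves (\ref{G}).

For the mean, the case $Q=I$ above shows that $\E r_P=0$ for $P\neq I$. Hence $\E\tr[\sigma D]=0$ and $|\E g|\le\|D\|\M^{[1]}$. Now use $\E K=\sum_\lambda(\E g_\lambda)^2$.
\end{proof}

Only (\ref{count}) used invariance under more than single-qubit unitaries, so it is the only step to change for local encodings.

\begin{theorem}[Local Encoding]\label{local}
The mean of $K=K(x,x')$ satisfies $0\le\E K\le4\Lambda\|O\|^2(\M^{[1]}_{\mathbb W})^2$. For every $\epsilon>0$, and for both $\mu=0$ and $\mu=\E K$,
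\begin{equation}\label{L}
\Pr(|K-\mu|\ge\epsilon)\le\frac{\Lambda^2}{\epsilon^2}\left(\frac{c\tr O^2}{3N}+4\|O\|^2\M^{[2]}_{\mathbb W}\right)^{2}.
\end{equation}
\end{theorem}

\begin{proof}
Given $P\ne I$, choose a qubit on which it acts nontrivially. Let $P_1,P_2,P_3$ be the strings obtained by replacing its letter there with $X,Y,Z$. They are conjugate to $P$ by single-qubit unitaries, so $u=\sum_jr_{P_j}^2$ has mean $3\E r_P^2$. They also anticommute, so $S=\sum_jr_{P_j}P_j$ satisfies $S^2=uI$. Consequently $u=\tr[\sigma S]\le\sqrt u$, that is, $u\le1$. Hence $\E r_P^2\le1/3$, which takes the place of (\ref{count}).
\end{proof}

We now recover the statements of Ref.~\cite{Yu}. They have the form
\begin{equation}\label{Yu}
\begin{aligned}
&\Pr\big(|K+\mathcal O(\M^{[1]})|\ge\epsilon\big)\\
&\quad\le\epsilon^{-2}\beta\Lambda^2(\tr O^2)^2-\epsilon^{-2}\mathcal O\big((\M^{[1]})^2,\M^{[2]}\big),
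\end{aligned}
\end{equation}
where the $\mathcal O$ terms are remainders of unspecified sign. For local encodings, $\beta=4/N^2$. For global encodings, $\beta=C/(N^2-1)^2$, with $C=2$ in the main text of Ref.~\cite{Yu} and $C=4$ in the restatement and proof in its supplement.

Our bounds allow the shift in (\ref{Yu}) to be either $-\E K$, as in Ref.~\cite{Yu}, or zero. Expand the squares in (\ref{G}) and (\ref{L}). The first summand in each bracket is at most $4\|O\|^2/3$, and $\M^{[2]}\le2$. The terms containing $\M^{[2]}$ therefore total at most
\begin{equation}
43\,\epsilon^{-2}\Lambda^2\|O\|^4\M^{[2]},
\end{equation}
with no dimensional factor. For local encodings, the remaining term has $\beta=c^2/(9N^2)<4/N^2$. This proves the local theorem as printed, for every observable.

For global encodings, $N(N+1)>N^2-1$ gives (\ref{Yu}) with $C=c^2$. By (\ref{c}), there are three cases.

(i) For standard rotations, $C=1$. The global theorem holds as printed, for every observable.

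(ii) For $H_\lambda^2=I$ and $O\ge0$, we obtain the supplement's value $C=4$. The same is true whenever $\tr D_\lambda^2\le2\tr O^2$, which is the estimate on which the original proof rests.

(iii) For $H_\lambda^2=I$ and arbitrary $O$, we obtain $C=16$. Here that estimate can fail, because it discards the term $\tr[AH_\lambda AH_\lambda]$, which may be negative.

The following examples show that none of these three constants can be lowered uniformly in $n$.

\textit{Exact examples.}--- Take $\rho_0=(|0\rangle\langle0|)^{\otimes n}$, $U=\prod_\lambda e^{ih\theta_\lambda X_1}$ with $h\in\{1,1/2\}$, and $\theta=0$. Every $D_\lambda$ equals $D=ih[O,X_1]$, so $K=\Lambda g(x)g(x')$. We use the two observables studied in Ref.~\cite{Yu}.

(a) For $O=(|0\rangle\langle0|)^{\otimes n}$ and $h=1$, we have $D=-Y\otimes(|0\rangle\langle0|)^{\otimes(n-1)}$ and $c=2$.

(b) For $O=Y_1$, we have $D=2hZ_1$ and $c=4h^2$.

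In each case the nonzero eigenvalues of $D$ have a common modulus $s$. If $k$ is the rank of $D$, then $ks^2=\tr D^2=c\tr O^2$.

The space $\mathbb C^{N}$, $N=2^n$, has $N+1$ orthonormal bases that are mutually unbiased, meaning that vectors from different bases have squared overlap $1/N$ \cite{Wootters}. A uniformly random vector from such a family has the same first and second state moments as a Haar-random pure state (Theorem~3 of Ref.~\cite{KR}). Rotate the family so that one basis diagonalizes $D$, and let $x$ be encoded as a uniformly random one of its $N(N+1)$ vectors. Then $\M^{[1]}_{\mathbb V}=\M^{[2]}_{\mathbb V}=0$. In the eigenbasis, $|g|=s$ on $k$ vectors and $g=0$ on the others. In every other basis, $g=\tr D/N=0$. Therefore
\begin{equation}
\Pr(|K|\ge\Lambda s^2)=\left(\frac{k}{N(N+1)}\right)^2,
\end{equation}
which is equality in (\ref{G}) at $\epsilon=\Lambda s^2$. Rescaling $O$ makes this threshold as small as desired.

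It follows that (\ref{Yu}) requires $C\ge c^2(1-1/N)^2$. For $h=1$ and every $n\ge2$, example (a) forces $C\ge9/4$ and example (b) forces $C\ge9$. In the normalization $H_\lambda^2=I$, the value $C=2$ thus fails even for a projector, and $C=4$ fails for a Pauli observable. The dependence on $n$, $\Lambda$, $\epsilon$, and $\tr O^2$ found in Ref.~\cite{Yu} is unaffected.

For local encodings, prepare each qubit independently in a uniformly random one of the six eigenstates of $X$, $Y$, and $Z$. The case $N=2$ of the fact just quoted gives $\M^{[1]}_{\mathbb W}=\M^{[2]}_{\mathbb W}=0$. In example (b), $|g|=s$ with probability $1/3$ and $g=0$ otherwise. Hence $\Pr(|K|\ge\Lambda s^2)=1/9$ for every $n$, which is equality in (\ref{L}).

\textit{Discussion and Conclusion.}--- Suppose that the encoding is maximally expressive. For the global loss $O=(|0\rangle\langle0|)^{\otimes n}$, the tail probability is $\mathcal O(\Lambda^2\epsilon^{-2}16^{-n})$ with global encoding and $\mathcal O(\Lambda^2\epsilon^{-2}4^{-n})$ with local encoding. For a Pauli observable, it is $\mathcal O(\Lambda^2\epsilon^{-2}4^{-n})$ with global encoding. When both the encoding and the loss are local, the last example shows that expressibility alone forces no decay with $n$.

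In conclusion, both concentration theorems follow from a bound on the diagonal of the kernel. The two reference ensembles enter that bound through a single number, the largest mean square of a nontrivial Pauli expectation value. It is at most $1/(N+1)$ in the global case and at most $1/3$ in the local case.

\end{document}
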